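# A short proof of the sharp Bayes risk for quantum spectral functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Lahiry recently determined the first-order Bayes and minimax risks, over all collective measurements, for estimating a smooth function of the spectrum of a qudit. We give a short proof of this result. The Young diagram observed in weak Schur sampling is coupled with a multinomial count vector. One second-moment computation for the sum of all transpositions controls the coupling, and one integration by parts shows that the plug-in estimator is asymptotically Bayes. The argument needs no Bernstein–von Mises theorem, tail bound or Robinson–Schensted–Knuth correspondence, and it covers every absolutely continuous prior.

We also give short proofs of the two other principal results of Lahiry's paper. The factorization criterion for sufficiency holds without identifiability or finite dimension. For displaced thermal states, an inequality between two geometric distributions replaces the noncompact Hunt–Stein argument.

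## 1 Introduction

Suppose that $n$ copies of an unknown state $\rho$ on $\mathbb C^d$ are available, and that we wish to estimate a smooth function $\psi(\theta)$ of its ordered spectrum $\theta$. If the ordered eigenbasis were known, measuring in it would give a multinomial sample. The plug-in estimator would then have squared risk asymptotic to $\mathcal I_\psi(\theta)/n$, where

$$
\mathcal I_\psi(\theta)=\operatorname{Tr}\big[\psi'(\theta)\{\operatorname{diag}(\theta)-\theta\theta^\top\}\psi'(\theta)^\top\big].
$$

The main theorem of Lahiry [14, Theorems 5.9 and 5.10] shows that the same constant governs the problem with unknown eigenbasis. For a unitarily invariant prior whose spectral marginal $\nu$ has a suitably continuous density, the optimal Bayes risk over all measurements is

$$
\frac1n\int\mathcal I_\psi\,d\nu+o(n^{-1}).
$$

The purpose of this paper is to prove this from Schur–Weyl duality and elementary moment computations.

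### 1.1 Main contributions

Our first contribution is the proof of the main theorem, stated here as Theorem 4.4. Let $\Lambda$ be the Young diagram and $X$ the multinomial count vector. Under their natural coupling we prove

$$
\mathbb E_\theta\Big(n\|\Lambda/n-\theta\|^2+\gamma(\theta)\|\Lambda-X\|\Big)^2\le(d+3)^2
$$

for every $n$ and $\theta$, where $\gamma(\theta)$ is the smallest gap between consecutive eigenvalues. This one inequality compares the two experiments, controls the Taylor remainder and justifies integration against the prior. An integration by parts then shows that the posterior mean differs from $\psi(\Lambda/n)$ by $o(n^{-1/2})$ in $L^2$. The upper and lower bounds follow together, and no continuity of the prior density is needed. The minimax expansion is a corollary.

Second, we prove the factorization characterization of invariant sufficiency by considering a single binary test. This removes both extra hypotheses from the converse in [14].

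Third, we obtain the exact reductions for displaced thermal states by averaging the displacement against a Gaussian prior. No limit of measurements is taken, so the action space need not be compact and the loss need not be bounded or continuous.

The last two arguments are not used in the proof of Theorem 4.4. No result of [14] is assumed anywhere.

### 1.2 Relation to existing notions and literature

The sufficiency framework and the risk formulas are due to Lahiry [14], whose proof of the main theorem is the only earlier one we know. Its lower bound passes to the multinomial model through the Robinson–Schensted–Knuth (RSK) correspondence, and then establishes a Bernstein–von Mises theorem with convergence of moments. Its upper bound uses the total variation and tail estimates of Kahn and Guţă [11], together with a risk bound of O'Donnell and Wright [17]. We keep from [14] the idea of comparing with the multinomial experiment, and the passage from Bayes to minimax risk.

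Spectrum estimation by weak Schur sampling goes back to [1, 12]. The twirling argument of Section 4.1 is standard [4, 16]. The closest antecedent of our moment inequality is the proof in [17, Section 3] that $\mathbb E\|\Lambda/n-\theta\|^2\le d/n$. That proof expands the square, uses the mean of the content statistic, and discards a cross term by majorization. We use the same expansion before taking expectations, keep the cross term, and compute a conditional variance. Bounds of constant order on the expected difference between row lengths and letter counts were obtained through RSK by Bufetov [3] and by O'Donnell and Wright [18, Theorem 1.13]; see also Méliot [15]. For qubits, Hayashi, Hora and Yanagida [8] use the Casimir element to compute moments of the Schur–Weyl outcome.

Our integration by parts is the one that underlies the van Trees inequality [6]. We apply it to a seminorm on $L^1$, which lets us pass to arbitrary densities. For Gaussian noise, first-order Bayes risks under general absolutely continuous priors were found by Wu and Verdú [20].

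The converse in Section 3 follows Pfanzagl's principle that optimal tests detect sufficiency [19]. Jenčová [10, Theorem 5] proved a quantum version for commutative subalgebras, in finite dimension and for invertible states. Concentration of a common displacement into one mode appears in [7, 13], and the quantum Hunt–Stein method in [2, 13]. Gaussian priors of growing variance are a classical device for minimax bounds.

### Organization of the paper

Section 2 fixes the terminology and Section 3 treats the factorization criterion. Section 4 contains the spectral results, including the main theorem. Section 5 treats thermal states, and Section 6 is a brief discussion. Appendix A records the representation theory, Appendix B proves the main theorem, and Appendix C proves its two lemmas.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or Hilbert space norm, $e_1,\dots,e_d$ for the standard basis, and $\psi'$ for the Jacobian of $\psi$. For a random vector $V$, put

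$$
\|V\|_{2,\theta}=(\mathbb E_\theta\|V\|^2)^{1/2}.
$$

We write $\|V\|_2$ for the same norm when $\theta$ is also random, drawn from the prior. The positive part of a number or self-adjoint operator $A$ is $A_+$.

## 2 Preliminaries

A state is a positive operator of trace one on a separable Hilbert space. Measuring a state $\rho$ with a positive operator-valued measure (POVM) $M$ gives an outcome with law $P^M_\rho(B)=\operatorname{Tr}[\rho M(B)]$.

A decision procedure is a POVM on the action space. Its risk is the integral of the loss against the outcome law. Losses are jointly measurable, with values in $[0,\infty]$. A measurement $\{M_z\}$ with countably many outcomes, followed by a Markov kernel $\delta$, is the procedure $B\mapsto\sum_z\delta(z,B)M_z$.

Following [14], a member $M^\star$ of a class of POVMs is *sufficient* for a model $\{\rho_\eta\}$, relative to that class, if for each $M$ in the class there is a Markov kernel $\delta$ such that

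$$
P^M_{\rho_\eta}=\delta P^{M^\star}_{\rho_\eta}\qquad\text{for all }\eta.
$$

A POVM is *invariant* under a unitary representation if all its values commute with the representation.

## 3 Symmetry and block factorization

Let $\mathcal A$ be the commutant of a unitary representation of a compact group. Let $\{\Pi_z\}$ be finitely many nonzero, mutually orthogonal central projections of $\mathcal A$ with sum $I$. Invariant POVMs cannot distinguish a state from its group average. We therefore consider a family of states $\bar\rho_\eta\in\mathcal A$, and put $p_\eta(z)=\operatorname{Tr}[\bar\rho_\eta\Pi_z]$.

**Theorem 3.1 (Factorization characterization).** *The measurement $\{\Pi_z\}$ is sufficient relative to the invariant POVMs if and only if*

$$
\bar\rho_\eta=\bigoplus_z p_\eta(z)\tau_z
$$

*for states $\tau_z$ on the ranges of the $\Pi_z$ that do not depend on $\eta$.*

*Proof.* If the factorization holds, take $\delta(z,B)=\operatorname{Tr}[\tau_zM(B)]$.

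Conversely, fix $z,\eta,\eta'$ with $p_\eta(z)>0$ and $p_{\eta'}(z)>0$. Put

$$
A=\bar\rho_\eta-\frac{p_\eta(z)}{p_{\eta'}(z)}\,\bar\rho_{\eta'},\qquad A_w=\Pi_wA.
$$

Then $A=\bigoplus_wA_w$ and $\operatorname{Tr}A_z=0$. The spectral projection $E$ of $A$ for $(0,\infty)$ belongs to $\mathcal A$. Sufficiency, applied to $\{E,I-E\}$, gives numbers $f(w)\in[0,1]$ such that

$$
\sum_w\operatorname{Tr}[(A_w)_+]=\operatorname{Tr}[AE]=\sum_wf(w)\operatorname{Tr}A_w\le\sum_w(\operatorname{Tr}A_w)_+ .
$$

Since $\operatorname{Tr}[(A_w)_+]\ge(\operatorname{Tr}A_w)_+$ for each $w$, equality holds term by term. Hence $(A_z)_+=0$, and $\operatorname{Tr}A_z=0$ forces $A_z=0$.

Thus $\Pi_z\bar\rho_\eta/p_\eta(z)$ is the same state $\tau_z$ for all $\eta$ with $p_\eta(z)>0$. If there is no such $\eta$, choose $\tau_z$ arbitrarily. ∎

## 4 Sufficiency for spectral functionals of qudits

Fix $d\ge2$. Let $\Theta_\downarrow$ be the set of probability vectors with $\theta_1\ge\dots\ge\theta_d$, and put

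$$
\rho_\theta=\operatorname{diag}(\theta),\qquad \gamma(\theta)=\min_{j<d}(\theta_j-\theta_{j+1}).
$$

Interiors and Lebesgue measure on $\Theta_\downarrow$ refer to the hyperplane $\sum_i\theta_i=1$.

### 4.1 Construction of the sufficient measurement

Weak Schur sampling (WSS) is the measurement formed by the Schur–Weyl projections $\Pi_\lambda$ on $(\mathbb C^d)^{\otimes n}$; see Appendix A. These commute with every $U^{\otimes n}$. The law of the outcome $\Lambda$ on $\rho^{\otimes n}$ therefore depends only on the spectrum $\theta$ of $\rho$. Denote it by $P^{(n)}_\theta$.

**Proposition 4.1.** *For any POVM $M$, let $\delta_M(\lambda,B)=\operatorname{Tr}[\Pi_\lambda M(B)]/\operatorname{Tr}\Pi_\lambda$. If $\rho$ has spectrum $\theta$ and $dU$ is Haar probability measure on $U(d)$, then*

$$
\int\operatorname{Tr}\big[(U\rho U^\dagger)^{\otimes n}M(B)\big]\,dU=\sum_\lambda P^{(n)}_\theta(\lambda)\,\delta_M(\lambda,B).\tag{1}
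$$

*In particular, WSS is sufficient relative to the unitarily invariant POVMs.*

*Proof.* The operator $\int(U\rho U^\dagger)^{\otimes n}dU$ commutes with both $U(d)$ and $S_n$, so it is a scalar on each Schur–Weyl block. Taking the trace on each block identifies it as $\sum_\lambda P_\theta^{(n)}(\lambda)\Pi_\lambda/\operatorname{Tr}\Pi_\lambda$. This proves (1). For invariant $M$, the integrand in (1) is constant. ∎

### 4.2 Decision-theoretic reductions

**Corollary 4.2.** *Suppose that the loss depends on the state only through its spectrum. The optimal Bayes risk under a unitarily invariant prior is the same over all POVMs as over decision rules based on $\Lambda$. So is the minimax risk over the states with spectrum in any given nonempty set.*

*Proof.* By (1), the risk of WSS followed by $\delta_M$ is the average of the risk of $M$ over the unitary orbit. Averaging preserves an invariant Bayes risk and cannot increase the maximal risk. Conversely, every rule based on $\Lambda$ defines a POVM. ∎

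### 4.3 Asymptotic risk of spectral functionals

#### 4.3.1 Assumptions and main theorem

**Assumption 4.3.** The map $\psi:\Theta_\downarrow\to\mathbb R^q$ extends to a continuously differentiable map on a neighborhood of $\Theta_\downarrow$.

The loss is $\|a-\psi(\theta)\|^2$. For a prior $\nu$ on $\Theta_\downarrow$, let $r_n(\nu)$ be the optimal Bayes risk among rules based on $\Lambda$. It is attained by the posterior mean $\mathbb E[\psi(\theta)\mid\Lambda]$.

**Theorem 4.4 (Bayes risk asymptotics).** *Suppose that Assumption 4.3 holds and that $\nu$ is absolutely continuous. Then*

$$
r_n(\nu)=\frac1n\int\mathcal I_\psi\,d\nu+o(n^{-1}),
$$

*and the plug-in estimator $\psi(\Lambda/n)$ has the same Bayes risk up to $o(n^{-1})$.*

*For the unitarily invariant prior on states with spectral marginal $\nu$, the optimal Bayes risk over all POVMs equals $r_n(\nu)$ for every $n$. It is attained by WSS followed by the posterior mean.*

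The proof, in Appendix B, uses the following coupling. Draw a word $x=(x_1,\dots,x_n)$ with independent letters of law $\theta$, and let $X$ be its vector of letter counts. Then draw $\Lambda$ according to

$$
\mathbb P(\Lambda=\lambda\mid x)=\langle x|\Pi_\lambda|x\rangle,\qquad |x\rangle=e_{x_1}\otimes\dots\otimes e_{x_n}.\tag{2}
$$

Since $\rho_\theta^{\otimes n}=\mathbb E_\theta|x\rangle\langle x|$, the law of $\Lambda$ is $P^{(n)}_\theta$. Since $\Pi_\lambda$ commutes with permutations, (2) depends on $x$ only through $X$. Thus **the conditional law of $\Lambda$ given $X$ does not involve $\theta$**.

Put

$$
\xi_n=\frac{X-n\theta}{\sqrt n},\qquad H_n=\frac\Lambda n-\theta,\qquad\kappa=d+3 .
$$

We need two lemmas, both proved in Appendix C.

**Lemma 4.5 (Moment inequality).** *For every $n\ge1$ and $\theta\in\Theta_\downarrow$, we have $\mathbb E_\theta\|\xi_n\|^4\le3$ and*

$$
\mathbb E_\theta\Big(n\|H_n\|^2+\gamma(\theta)\|\Lambda-X\|\Big)^2\le\kappa^2 .
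$$

The second lemma is classical in nature. We state it in a form that also serves in Section 5.

**Lemma 4.6 (Posterior mean of a score).** *Let $v$ be a $C^1$ vector field on an open set $\Omega\subset\mathbb R^r$. For each $n$, let $X_n$ take values in a countable set, with mass function $p_{n,\theta}$ that is $C^1$ in $\theta\in\Omega$. Suppose that measurable real functions $\zeta_n(\theta,k)$ satisfy*

$$
\zeta_n(\theta,k)\,p_{n,\theta}(k)=n^{-1/2}\,v(\theta)\cdot\nabla_\theta\,p_{n,\theta}(k),\qquad\sup_{n,\theta}\mathbb E_\theta\,\zeta_n(\theta,X_n)^4<\infty .
$$

*Then, for every absolutely continuous prior on $\Omega$ and every bounded measurable $g:\Omega\to\mathbb R$,*

$$
\big\|\,\mathbb E[g(\theta)\zeta_n(\theta,X_n)\mid X_n]\,\big\|_2\to0 .
$$

#### 4.3.2 Asymptotic minimax risk

**Theorem 4.7.** *Suppose that Assumption 4.3 holds. Let $\mathsf K\subset\{\theta\in\Theta_\downarrow:\gamma(\theta)>0\}$ be nonempty, compact and equal to the closure of its interior. The minimax risk over all POVMs, for states with spectrum in $\mathsf K$, is*

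$$
\frac1n\sup_{\mathsf K}\mathcal I_\psi+o(n^{-1}).
$$

*The estimator $\psi(\Lambda/n)$ is asymptotically minimax.*

*Proof.* By Corollary 4.2, it suffices to consider rules based on $\Lambda$. Since $\gamma$ is bounded away from zero on $\mathsf K$, estimate (9) in Appendix B gives

$$
n\,\mathbb E_\theta\|\psi(\Lambda/n)-\psi(\theta)\|^2\to\mathcal I_\psi(\theta)
$$

uniformly on $\mathsf K$. This is the upper bound.

For $\varepsilon>0$, continuity of $\mathcal I_\psi$ provides an open ball inside $\mathsf K$ on which $\mathcal I_\psi\ge\sup_{\mathsf K}\mathcal I_\psi-\varepsilon$. The minimax risk is at least the Bayes risk of the uniform prior on this ball. Apply Theorem 4.4 and let $\varepsilon\downarrow0$. ∎

## 5 Sufficiency for thermal functionals of quantum Gaussian states

### 5.1 The nuisance parameter and invariance

On $L^2(\mathbb R)$, let $Q$ and $P$ be position and momentum, and let $|k\rangle$ be the number basis. For $z\in\mathbb C$ and $N\ge0$, put

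$$
W(z)=e^{i\sqrt2(Q\operatorname{Im}z-P\operatorname{Re}z)},\qquad
\phi_N=\sum_{k\ge0}\frac{N^k}{(N+1)^{k+1}}|k\rangle\langle k|,\qquad
\rho_{z,N}=W(z)\phi_NW(z)^\dagger .
$$

Here $\phi_0$ is the vacuum. We observe $\rho_{z,N}^{\otimes n}$, with $n\ge2$ and $N>0$, and $z$ is a nuisance parameter. Invariance refers to the operators $W(z)^{\otimes n}$. Set $m=n-1$.

A state is determined by its characteristic function, and

$$
\operatorname{Tr}\big[\rho_{z,N}\,e^{i(u_1Q+u_2P)}\big]=\exp\Big\{i\sqrt2\,(u_1\operatorname{Re}z+u_2\operatorname{Im}z)-\tfrac12\big(N+\tfrac12\big)\|u\|^2\Big\};
$$

see [9]. For $t>0$, let $g_t$ be the law on $\mathbb C$ with density $(\pi t)^{-1}e^{-|w|^2/t}$. Averaging the characteristic function gives the familiar identity

$$
\int\rho_{w,N}\,g_t(dw)=\phi_{N+t}.\tag{3}
$$

Comparing eigenvalues, and using $\frac{N+t}{N+t+1}\ge\frac t{t+1}$, gives

$$
\phi_{N+t}\ge\frac{t+1}{t+1+N}\,\phi_t.\tag{4}
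$$

Choose a real orthogonal matrix $O$ taking $(1,\dots,1)$ to $(\sqrt n,0,\dots,0)$, and define $(U_nf)(y)=f(O^\top y)$ on $L^2(\mathbb R^n)$. Conjugation by $U_n$ takes $\sum_jQ_j$ and $\sum_jP_j$ to $\sqrt n\,Q_1$ and $\sqrt n\,P_1$. It fixes the total number operator $\frac12(\|y\|^2-\Delta-n)$, of which $\phi_N^{\otimes n}$ is a function. Hence

$$
U_nW(z)^{\otimes n}U_n^\dagger=W(\sqrt n\,z)\otimes I,\qquad
U_n\rho_{z,N}^{\otimes n}U_n^\dagger=\rho_{\sqrt n z,N}\otimes\phi_N^{\otimes m}.\tag{5}
$$

### 5.2 Construction of the sufficient measurement

Let $\Pi_s$ project onto total photon number $s$ in the last $m$ modes, and put $\tau_s=\Pi_s/\operatorname{Tr}\Pi_s$. Grouping equal eigenvalues gives

$$
\phi_N^{\otimes m}=\sum_{s\ge0}p_N(s)\tau_s,\qquad p_N(s)=\binom{s+m-1}{s}\frac{N^s}{(N+1)^{s+m}}.\tag{6}
$$

By (5), the measurement $M^\star(\{s\})=U_n^\dagger(I\otimes\Pi_s)U_n$ is invariant, and its outcome $S$ has law $p_N$. For any POVM $M$ and any $t\ge0$, define the Markov kernel

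$$
\delta_t(s,B)=\operatorname{Tr}\big[(\phi_t\otimes\tau_s)\,U_nM(B)U_n^\dagger\big].
$$

**Theorem 5.1.** *The measurement $M^\star$ is sufficient relative to the invariant POVMs.*

*Proof.* If $M$ is invariant, then $U_nM(B)U_n^\dagger$ commutes with every $W(w)\otimes I$. By (3), $\rho_{\sqrt nz,N}$ is a mixture of displaced vacua. Therefore

$$
\operatorname{Tr}\big[(\rho_{\sqrt nz,N}\otimes\tau_s)\,U_nM(B)U_n^\dagger\big]=\delta_0(s,B).
$$

Now (5) and (6) give $\operatorname{Tr}[\rho_{z,N}^{\otimes n}M(B)]=\sum_sp_N(s)\delta_0(s,B)$. ∎

### 5.3 Decision-theoretic reduction

Consider any action space and any loss that depends only on $N$ and the action. Write $R_{z,N}(M)$ for the risk of a POVM, and $R_N(\delta)$ for the risk of a rule based on $S$.

**Theorem 5.2.** *Let $b<\infty$, let $K\subset(0,b]$ be nonempty, and let $\nu$ be a prior on $(0,b]$. Then*

$$
\inf_M\sup_{z,\;N\in K}R_{z,N}(M)=\inf_\delta\sup_{N\in K}R_N(\delta),
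$$

$$
\inf_M\sup_z\int R_{z,N}(M)\,\nu(dN)=\inf_\delta\int R_N(\delta)\,\nu(dN).
$$

*The left sides are unchanged if $M$ is required to be invariant.*

*Proof.* The measurement $M^\star$ followed by $\delta$ is an invariant POVM with risk $R_N(\delta)$. It therefore suffices to prove "$\ge$" for arbitrary $M$.

For $N\le b$ and $t>0$, equations (3)–(6) give

$$
\begin{aligned}
\int\operatorname{Tr}\big[\rho_{w/\sqrt n,N}^{\otimes n}M(B)\big]\,g_t(dw)
&=\operatorname{Tr}\big[(\phi_{N+t}\otimes\phi_N^{\otimes m})\,U_nM(B)U_n^\dagger\big]\\
&\ge\frac{t+1}{t+1+b}\sum_sp_N(s)\,\delta_t(s,B).
\end{aligned}
$$

Integrating the nonnegative loss, we obtain

$$
\int R_{w/\sqrt n,N}(M)\,g_t(dw)\ge\frac{t+1}{t+1+b}\,R_N(\delta_t).
$$

Take the supremum over $N\in K$, or integrate against $\nu$ and use Tonelli's theorem. In either case, the worst-case criterion of $M$ is at least $\frac{t+1}{t+1+b}$ times the corresponding infimum over $\delta$. Let $t\to\infty$. ∎

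### 5.4 Smooth thermal functionals and asymptotic risks

**Theorem 5.3.** *Let $\psi\in C^2[0,\infty)$ have bounded second derivative. Use squared loss, and put $V_\psi(N)=N(N+1)\psi'(N)^2$.*

1. *If $\nu$ is an absolutely continuous prior on $(0,b]$, the Bayes-minimax value in Theorem 5.2 is $m^{-1}\int V_\psi\,d\nu+o(n^{-1})$. It is attained by $M^\star$ followed by the posterior mean.*
2. *If $K\subset(0,\infty)$ is nonempty, compact and equal to the closure of its interior, the minimax value is $m^{-1}\sup_KV_\psi+o(n^{-1})$. The estimator $\psi(S/m)$ is asymptotically minimax.*

*Proof.* By Theorem 5.2, it suffices to consider rules based on $S$. Put

$$
\zeta=\frac{S-mN}{\sqrt m},\qquad Y=\sqrt m\,\{\psi(S/m)-\psi(N)\},\qquad Z=\psi'(N)\zeta .
$$

The variable $S$ is a sum of $m$ independent geometric variables of mean $N$. Hence $\mathbb E_NZ^2=V_\psi(N)$, and $\mathbb E_N\zeta^4$ is bounded uniformly in $m$ and $N\le b$. Taylor's theorem gives $|Y-Z|\le\|\psi''\|_\infty\zeta^2/(2\sqrt m)$. Thus $\|Y-Z\|_{2,N}\to0$ uniformly on $(0,b]$.

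From (6),

$$
(s-mN)\,p_N(s)=N(N+1)\,\partial_Np_N(s).
$$

Lemma 4.6 on $\Omega=(0,b)$ therefore gives $\|\mathbb E[Z\mid S]\|_2\to0$, and so $\|\mathbb E[Y\mid S]\|_2\to0$. The Bayes risk, multiplied by $m$, equals

$$
\|Y\|_2^2-\|\mathbb E[Y\mid S]\|_2^2\to\int V_\psi\,d\nu .
$$

This proves part 1. For part 2, the uniform convergence $\mathbb E_NY^2\to V_\psi(N)$ on $K$ gives the upper bound. Uniform priors on small intervals give the lower bound, as in Theorem 4.7. ∎

## 6 Discussion

Under squared loss, the posterior matters only through its mean. This is why no normal approximation is needed in either model. On the quantum side, the spectral problem requires only the highest weight of each block and the eigenvalue of the sum of transpositions on it.

The bound on $\|\Lambda-X\|$ in Lemma 4.5 is vacuous at repeated eigenvalues. Absolutely continuous priors ignore these points. As in [14], we do not determine the minimax constant on sets that contain them.

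## References

1. R. Alicki, S. Rudnicki and S. Sadowski. Symmetry properties of product states for the system of $N$ $n$-level atoms. *J. Math. Phys.* 29, 1988.
2. N. A. Bogomolov. Minimax measurements in a general statistical decision theory. *Theory Probab. Appl.* 26, 1982.
3. A. Bufetov. The central limit theorem for extremal characters of the infinite symmetric group. arXiv:1105.1519.
4. A. M. Childs, A. W. Harrow and P. Wocjan. Weak Fourier–Schur sampling, the hidden subgroup problem, and the quantum collision problem. *STACS*, 2007.
5. W. Fulton and J. Harris. *Representation Theory: A First Course*. Springer, 1991.
6. R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
7. M. Hayashi. Asymptotic quantum estimation theory for the displaced thermal states family. arXiv:quant-ph/9809002.
8. M. Hayashi, A. Hora and S. Yanagida. Stochastic behavior of outcome of Schur–Weyl duality measurement. arXiv:2104.12635.
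9. A. S. Holevo. *Probabilistic and Statistical Aspects of Quantum Theory*. 2nd ed., Edizioni della Normale, 2011.
10. A. Jenčová. Quantum hypothesis testing and sufficient subalgebras. arXiv:0810.4045.
11. J. Kahn and M. Guţă. Local asymptotic normality for finite dimensional quantum systems. *Comm. Math. Phys.* 289, 2009.
12. M. Keyl and R. F. Werner. Estimating the spectrum of a density operator. *Phys. Rev. A* 64, 2001.
13. W. Kumagai and M. Hayashi. Quantum hypothesis testing for Gaussian states: quantum analogues of $\chi^2$, $t$-, and $F$-tests. *Comm. Math. Phys.* 318, 2013.
14. S. Lahiry. Classical sufficiency in quantum statistical experiments. arXiv:2609.29348, 2026.
15. P.-L. Méliot. A central limit theorem for the characters of the infinite symmetric group and of the infinite Hecke algebra. arXiv:1105.0091.
16. A. Montanaro and R. de Wolf. A survey of quantum property testing. *Theory of Computing Graduate Surveys* 7, 2016.
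17. R. O'Donnell and J. Wright. Efficient quantum tomography. arXiv:1508.01907.
18. R. O'Donnell and J. Wright. Efficient quantum tomography II. arXiv:1612.00034.
19. J. Pfanzagl. A characterization of sufficiency by power functions. *Metrika* 21, 1974.
20. Y. Wu and S. Verdú. MMSE dimension. *IEEE Trans. Inform. Theory* 57, 2011.

## Appendix A. Young diagrams and Schur–Weyl duality

We use the following textbook facts [5, Lectures 4, 6 and 15]. Under the commuting actions of $U(d)$ and $S_n$,

$$
(\mathbb C^d)^{\otimes n}=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal V_\lambda .
$$

The sum runs over integer vectors $\lambda_1\ge\dots\ge\lambda_d\ge0$ with total $n$. The summands are inequivalent irreducible representations of $U(d)\times S_n$, and $\mathcal U_\lambda$ has highest weight $\lambda$. We write $\Pi_\lambda$ for the orthogonal projection onto the summand indexed by $\lambda$.

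**Dominance.** A word $|x\rangle$ with count vector $k$ has weight $k$. Every weight of $\mathcal U_\lambda$ is dominated by $\lambda$, so

$$
\Pi_\lambda|x\rangle\ne0\quad\Longrightarrow\quad\sum_{i\le j}(\lambda_i-k_i)\ge0\ \text{ for all }j.\tag{7}
$$

**Frobenius' formula.** Let $T$ be the sum of the $\binom n2$ transpositions of tensor factors. Then $T=\sum_\lambda c(\lambda)\Pi_\lambda$, where

$$
2c(\lambda)=\|\lambda\|^2-n-\beta(\lambda),\qquad\beta(\lambda)=2\sum_{i<j}\lambda_j\in[0,(d-1)n].\tag{8}
$$

For completeness, here is the usual derivation. The operator $T$ commutes with both groups, so it is a scalar on each block. Let $E_{ij}$ be the sum, over the tensor factors, of the matrix unit $|e_i\rangle\langle e_j|$ acting on that factor. Then $\sum_{i,j}E_{ij}E_{ji}=2T+dn\,I$. On a highest weight vector, $E_{ii}$ acts as $\lambda_i$. For $i<j$, the operator $E_{ij}$ annihilates that vector, so $E_{ij}E_{ji}$ acts on it as $\lambda_i-\lambda_j$. Hence

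$$
2c(\lambda)+dn=\|\lambda\|^2+\sum_{i<j}(\lambda_i-\lambda_j).
$$

Since $\sum_{i<j}(\lambda_i+\lambda_j)=(d-1)n$, this gives both the formula and the bound in (8).

## Appendix B. Proof of the main theorem

*Proof of Theorem 4.4.* The assertions about general POVMs follow from Corollary 4.2. For the expansion, use the coupling (2) and put

$$
Y_n=\sqrt n\,\{\psi(\Lambda/n)-\psi(\theta)\},\qquad Z_n=\psi'(\theta)\xi_n,\qquad L=\max_{\Theta_\downarrow}\|\psi'\|_{\mathrm{op}} .
$$

The multinomial covariance formula gives $\|Z_n\|_{2,\theta}^2=\mathcal I_\psi(\theta)$ exactly.

**Risk of the plug-in estimator.** The set $\Theta_\downarrow$ is convex, and $\psi'$ is bounded and uniformly continuous on it. Hence, for each $\varepsilon>0$, there is $C_\varepsilon$ such that

$$
\|\psi(\theta+h)-\psi(\theta)-\psi'(\theta)h\|\le\varepsilon\|h\|+C_\varepsilon\|h\|^2\qquad(\theta,\ \theta+h\in\Theta_\downarrow).
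$$

Take $h=H_n$, and note that $\sqrt nH_n=\xi_n+(\Lambda-X)/\sqrt n$. This gives

$$
\|Y_n-Z_n\|\le\varepsilon\sqrt n\,\|H_n\|+\frac{C_\varepsilon\,n\|H_n\|^2+L\|\Lambda-X\|}{\sqrt n}.
$$

By Lemma 4.5, whenever $\gamma(\theta)>0$,

$$
\|Y_n-Z_n\|_{2,\theta}\le\varepsilon\sqrt\kappa+\frac{\kappa}{\sqrt n}\Big(C_\varepsilon+\frac L{\gamma(\theta)}\Big).\tag{9}
$$

The left side therefore tends to zero for $\nu$-almost every $\theta$. It is also bounded for all $n$ and $\theta$, because $\|Y_n\|_{2,\theta}\le L\sqrt\kappa$ by the same lemma and $\mathcal I_\psi$ is bounded. Dominated convergence gives

$$
\|Y_n-Z_n\|_2\to0,\qquad\text{and hence}\qquad\|Y_n\|_2^2\to\int\mathcal I_\psi\,d\nu.\tag{10}
$$

**Comparison with the posterior mean.** Let $\Omega$ be the interior of $\Theta_\downarrow$, which has full $\nu$-measure. The vector field $v_i(\theta)=\theta_i(e_i-\theta)$ is tangent to the hyperplane containing $\Omega$. The multinomial mass function $p_{n,\theta}(k)\propto\prod_j\theta_j^{k_j}$ satisfies

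$$
v_i(\theta)\cdot\nabla_\theta\log p_{n,\theta}(k)=k_i-n\theta_i .
$$

By the fourth-moment bound in Lemma 4.5, we may thus apply Lemma 4.6 to each coordinate of $\xi_n$, with $g$ any entry of $\psi'$. It follows that $\|\mathbb E[Z_n\mid X]\|_2\to0$.

The variable $Z_n$ is a function of $(\theta,X)$, and $\Lambda$ is conditionally independent of $\theta$ given $X$. Hence $\mathbb E[Z_n\mid\Lambda]=\mathbb E\big[\mathbb E[Z_n\mid X]\,\big|\,\Lambda\big]$. Conditional expectation is a contraction on $L^2$, so

$$
\|\mathbb E[Y_n\mid\Lambda]\|_2\le\|Y_n-Z_n\|_2+\|\mathbb E[Z_n\mid X]\|_2\to0 .
$$

Finally, $Y_n-\mathbb E[Y_n\mid\Lambda]=\sqrt n\,\{\mathbb E[\psi(\theta)\mid\Lambda]-\psi(\theta)\}$. By orthogonality and (10),

$$
n\,r_n(\nu)=\|Y_n\|_2^2-\|\mathbb E[Y_n\mid\Lambda]\|_2^2\to\int\mathcal I_\psi\,d\nu.\qquad∎
$$

## Appendix C. Proof of technical lemmas

*Proof of Lemma 4.5.* The vectors $u_a=e_{x_a}-\theta$ are independent and centered, with $\|u_a\|^2\le2$ and $\mathbb E_\theta\|u_a\|^2\le1$. Their sum is $\sqrt n\,\xi_n$. Expanding the fourth power gives

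$$
n^2\,\mathbb E_\theta\|\xi_n\|^4\le2n+3n(n-1)\le3n^2 .
$$

Next fix the word $x$. Exactly

$$
f=\sum_i\binom{X_i}2=\tfrac12\big(\|X\|^2-n\big)
$$

transpositions leave it unchanged. The others send it to pairwise distinct words, since each can be recovered from the two positions that it changes. Thus $(T-f)|x\rangle$ is a sum of $\binom n2-f$ orthonormal vectors. By (2),

$$
\mathbb E\big[(c(\Lambda)-f)^2\mid x\big]=\big\|(T-f)|x\rangle\big\|^2=\binom n2-f\le\frac{n^2}2.\tag{11}
$$

Expanding the squares and using (8), we obtain the identity

$$
\begin{aligned}
n\|H_n\|^2+2\langle\theta,\Lambda-X\rangle
&=\|\xi_n\|^2+\frac{\|\Lambda\|^2-\|X\|^2}n\\
&=\|\xi_n\|^2+\frac{2\{c(\Lambda)-f\}}n+\frac{\beta(\Lambda)}n .
\end{aligned}\tag{12}
$$

By the fourth-moment bound, (11) and (8), the last line has $L^2$ norm at most $\sqrt3+\sqrt2+d-1\le\kappa$.

It remains to bound the cross term from below. By (7), the partial sums $\sigma_j=\sum_{i\le j}(\Lambda_i-X_i)$ are almost surely nonnegative. Since $\Lambda-X=\sum_{j<d}\sigma_j(e_j-e_{j+1})$,

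$$
2\langle\theta,\Lambda-X\rangle=2\sum_{j<d}(\theta_j-\theta_{j+1})\sigma_j\ge2\gamma(\theta)\sum_{j<d}\sigma_j\ge\gamma(\theta)\|\Lambda-X\| .
$$

Substituting this in (12) proves the lemma. ∎

*Proof of Lemma 4.6.* For $h\in L^1(\Omega)$, define the seminorm

$$
J_n(h)=\sum_k\Big|\int_\Omega h(\theta)\,\zeta_n(\theta,k)\,p_{n,\theta}(k)\,d\theta\Big| .
$$

The moment assumption gives $J_n(h)\le C\|h\|_{L^1}$, with $C$ independent of $n$. If $h\in C^1_c(\Omega)$, integration by parts gives

$$
J_n(h)=\frac1{\sqrt n}\sum_k\Big|\int_\Omega\operatorname{div}(hv)(\theta)\,p_{n,\theta}(k)\,d\theta\Big|\le\frac{\|\operatorname{div}(hv)\|_{L^1}}{\sqrt n}.
$$

Since $C^1_c(\Omega)$ is dense in $L^1(\Omega)$, it follows that $J_n(h)\to0$ for every $h\in L^1(\Omega)$.

Let $\pi$ be the prior density, and put $V_n=\mathbb E[g(\theta)\zeta_n(\theta,X_n)\mid X_n]$. Bayes' formula gives $\mathbb E|V_n|=J_n(g\pi)\to0$. Jensen's inequality gives $\sup_n\mathbb EV_n^4<\infty$. By Hölder's inequality,

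$$
\mathbb EV_n^2\le(\mathbb E|V_n|)^{2/3}(\mathbb EV_n^4)^{1/3}\to0.\qquad∎
$$
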